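\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\tX}{\mathcal{X}}
\newcommand{\tG}{\mathcal{G}}
\newcommand{\tZ}{\mathcal{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{The Sharp Convergence Rate of Higher-order QR Iteration\\ for Low Multilinear Rank Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sun, Bhat, Wang and Huang showed that the higher-order QR iteration (HOQRI) for Tucker decomposition approaches the set of stationary points. We determine how fast. For every tensor of order $N$, every target rank and every start, the Riemannian gradient exceeds $\eps$ times the optimal value in at most $8N^2\eps^{-2}$ sweeps. This bound is optimal in both $N$ and $\eps$ up to an absolute constant, and for $N\ge3$ it remains optimal under HOSVD initialization. The rate $\eps^{-2}$ is also attained, up to logarithmic factors, from a random start on three-way tensors of polylogarithmic size. In the other direction, the count is $O(\eps^{-1})$ uniformly over tensors of a given size. It is $\eps^{-1}$ up to logarithmic factors, uniformly over all sizes, when the singular values of the core stay above a fixed fraction of the norm of the data.
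\end{abstract}

\section{Introduction}
The Tucker decomposition compresses a multiway array into a small core and one orthonormal factor per mode. It is usually computed by the higher-order orthogonal iteration (HOOI) \cite{ddv}, which needs a truncated singular value decomposition at each step. The higher-order QR iteration (HOQRI) of Sun, Bhat, Wang and Huang \cite{hoqri} uses one matrix product and one QR factorization instead, and can be run on very large sparse tensors. Their main theorem \cite[Theorem 2]{hoqri} says that the distance from the iterates to the set of stationary points tends to zero. It gives no bound on the work needed to reach a given accuracy.

We prove an optimal quantitative form of that theorem. The full gradient at any iterate is controlled by the gain of the next $N$ updates, with no hypothesis on ranks or gaps. This yields a bound of $8N^2\eps^{-2}$ sweeps for relative accuracy $\eps$, independent of the size of the tensor and of the target rank. We then show that the exponent drops from $2$ to $1$ when the size is fixed and, up to logarithms, for tensors of any size with a well-conditioned core (Theorem~\ref{thm:rate}). Finally, we construct tensors that attain the bound $N^2\eps^{-2}$ (Theorem~\ref{thm:sharp}), and small tensors on which a random start is almost as slow (Theorem~\ref{thm:small}). The lower bounds apply to HOOI and to the higher-order power method as well.

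\section{Preliminaries}

\subsection{Tensors and notations}
Throughout, $\tX\in\R^{I_1\times\cdots\times I_N}$ is nonzero, $N\ge2$, and $1\le K_n\le I_n$. We write $X_{(n)}$ for the mode-$n$ unfolding, $\times_n$ for the mode-$n$ product, and $\|\cdot\|$ for the Euclidean (Frobenius) norm. As in \cite{hoqri}, $\tX\times\{B\}$ denotes multiplication by $B^{(n)}$ in every mode $n$, and $\tX\times_{-n}\{B\}$ omits mode $n$.

\subsection{Tucker decomposition and HOQRI}
The best approximation of multilinear rank at most $(K_1,\dots,K_N)$ is found by maximizing
\[
f(\{U\})=\|\tG\|^2,\qquad \tG=\tX\times\{U^\top\},
\]
over matrices $U^{(n)}\in\R^{I_n\times K_n}$ with orthonormal columns. Let $f_{\sup}$ be the maximum. Put $P^{(n)}=U^{(n)}U^{(n)\top}$. The approximation itself is $\tZ=\tX\times\{P\}$, and $\|\tZ\|^2=f$.

Let $Y_{(n)}$ be the mode-$n$ unfolding of $\tX\times_{-n}\{U^\top\}$, and let $A^{(n)}=Y_{(n)}G_{(n)}^\top=Y_{(n)}Y_{(n)}^\top U^{(n)}$. The $n$th block of the Riemannian gradient is \cite[Section 5.2]{hoqri}
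\begin{equation}\label{eq:grad}
\grad_nf=2A^{(n)}-2U^{(n)}G_{(n)}G_{(n)}^\top=2(I-P^{(n)})A^{(n)}.
\end{equation}
Multiplying by $U^{(n)\top}$ on the right gives $\|\grad_nf\|=2\|E_n\|$, where
\begin{equation}\label{eq:E}
E_n=(I-P^{(n)})Y_{(n)}Y_{(n)}^\top P^{(n)}=(I-P^{(n)})X_{(n)}Z_{(n)}^\top=(X_{(n)}-Z_{(n)})Z_{(n)}^\top .
\end{equation}

HOQRI passes from $\{U_t\}$ to $\{U_{t+1}\}$ by replacing factor $n=(t\bmod N)+1$ with the orthonormal QR factor of $A^{(n)}$. We use only that the range of the new factor contains the range of $A^{(n)}$, so any completion is allowed when $A^{(n)}$ is rank deficient. We abbreviate $f(\{U_t\})$ to $f_t$, and use $\grad f_t$ and $\tZ_t$ likewise. \emph{Sweep} $s\ge0$ consists of the iterates with $sN\le t<(s+1)N$, and ``the first $S$ sweeps'' means $t<SN$. The start is usually random or given by the HOSVD, that is, by the $K_n$ leading left singular vectors of each $X_{(n)}$.

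\section{Problem Statement}
For a run of HOQRI and $\delta>0$, define
\[
T(\delta)=\#\{s\ge0:\ \text{sweep $s$ contains an iterate with }\|\grad f_t\|>\delta\}.
\]
This bounds the time needed to reach gradient norm $\delta$, and it also counts all later excursions above $\delta$. By compactness, the conclusion of \cite[Theorem 2]{hoqri} is equivalent to $T(\delta)<\infty$ for all $\delta>0$. We ask how large $T$ can be.

The gradient is the appropriate measure here, because the distance to the stationary set admits no uniform rate. For the matrix $\diag(1,1-\eta)$ at rank one, started from $(1,1)/\sqrt2$ in both modes, that distance stays bounded below for order $1/\eta$ sweeps.

The earlier results on this iteration that we know are asymptotic. When $A^{(n)}$ has full rank, HOQRI produces the same subspaces as the alternating subspace iteration of Kroonenberg and de Leeuw \cite{kdl}. Li, Wang and Yang \cite{lwy} recently proved convergence of that iteration to stationary points under additional conditions. Li and Zhang \cite{lz} study its polar form and obtain convergence of the whole sequence under a singular value condition or after adding a shift, with a linear rate at nondegenerate limits. Xu \cite{xu} treats HOOI under a gap condition. At rank one the iterates always converge \cite{usch}, and do so linearly for generic tensors \cite{hl}. The constants in these rates depend on the tensor.

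General analyses of block methods on manifolds \cite{lbnl,pv} give bounds of order $\eps^{-2}$, up to logarithms, under hypotheses on the surrogates or subproblems. For general objectives, steepest descent can essentially attain the exponent $2$ \cite{cgt}, and cyclic coordinate descent can be $N^2$ times slower than its randomized version \cite{sy}. These examples are not Tucker problems. Lower bounds for tensor power iteration such as \cite{wz} concern the recovery of planted components. Table~\ref{tab} summarizes what we prove.

\begin{table}[ht]
\centering
\caption{Worst-case number of sweeps. The tolerance is $\eps f_{\sup}$ except in the last row, and $D=\sum_nI_nK_n$. In the last two rows the order and the ranks are fixed and the size is arbitrary.}\label{tab}
\smallskip
\begin{tabular}{lll}
\toprule
setting & upper bound & lower bound\\
\midrule
any start, or HOSVD start with $N\ge3$ & $8N^2\eps^{-2}$ & $\Omega(N^2\eps^{-2})$\\
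random start, $N=3$ & $72\,\eps^{-2}$ & $\eps^{-2}/\log^{O(1)}(1/\eps)$\\
fixed size & $(48N)^{4D}\eps^{-1}$ & $2^{\Omega(D)}\eps^{-1}$ \ ($N=4$)\\
well-conditioned core & $\eps^{-1}\log^{O(1)}(1/\eps)$ & $\Omega(\eps^{-1})$ \ ($N=4$)\\
tolerance $\eps\|\tX\|^2$ & $o(\eps^{-2})$ & $\eps^{-2}/\log^{O(1)}(1/\eps)$ \ ($N=3$)\\
\bottomrule
\end{tabular}
\end{table}

\section{Convergence Analysis}\label{sec:upper}
The argument in \cite{hoqri} bounds the gradient block that is about to be updated. To reach the other blocks, it infers from a small gradient that consecutive subspaces are close. That inference needs $G_{(n)}G_{(n)}^\top$ to stay away from singularity. We follow the tensor $\tZ_t$ instead, which moves little even when the subspaces jump.

\subsection{Objective gain and the full gradient}
The first identity below is the analogue for HOQRI of a familiar property of alternating least squares (see, e.g., \cite{ehk}).

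\begin{lemma}\label{lem:step}
If step $t$ updates mode $n$, then
\[
\|\tZ_{t+1}-\tZ_t\|^2=f_{t+1}-f_t,\qquad \|E_n(t)\|\le\sqrt{f_t}\,\|\tZ_{t+1}-\tZ_t\|.
\]
\end{lemma}
\begin{proof}
Let $P$ and $Q$ be the old and new projectors, and $Y=Y_{(n)}$. The unfoldings of $\tZ_t$ and $\tZ_{t+1}$ are $PY$ and $QY$, multiplied on the right by the same matrix with orthonormal rows. The update rule gives $QYY^\top P=YY^\top P$. Taking traces yields $\ip{QY}{PY}=\|PY\|^2$, which is the first claim. It also gives $E_n=(QY-PY)(PY)^\top$, which implies the second.
\end{proof}

Applied to a trial update of any mode at any point, the lemma gives $\|E_n\|^2\le f(f_{\sup}-f)\le f_{\sup}^2/4$. Hence we always have
\begin{equation}\label{eq:trivial}
\|\grad f\|\le\sqrt N f_{\sup}.
\end{equation}

\begin{theorem}\label{thm:gain}
Every run of HOQRI satisfies $\|\grad f_t\|^2\le4N^2f_{\sup}\,(f_{t+N}-f_t)$ for all $t\ge0$.
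\end{theorem}
\begin{proof}
After scaling and a cyclic relabeling of the modes, we may take $f_{\sup}=1$ and $t=0$. Put $\mathcal D_j=\tZ_j-\tZ_{j-1}$ and $d_j=\|\mathcal D_j\|$. By Lemma~\ref{lem:step}, $\sum_{j\le N}d_j^2=f_N-f_0$. Factor $n$ is the same at times $0,\dots,n-1$, so the middle expression in \eqref{eq:E} gives
\[
E_n(0)=E_n(n-1)-\sum_{j<n}(I-P^{(n)}_0)X_{(n)}(\mathcal D_j)_{(n)}^\top .
\]

The inner product of the $j$th summand with a matrix $M$ of norm one is $\ip{\tX}{\mathcal W}$, where $\mathcal W=\mathcal D_j\times_n((I-P^{(n)}_0)M)$ and $\|\mathcal W\|\le d_j$. The tensors $\tZ_j$ and $\tZ_{j-1}$ share all factors except the $j$th. Hence $\mathcal W$ has rank at most $K_\nu$ in each mode $\nu\ne j$, and at most $2K_j$ in mode $j$. Splitting its mode-$j$ range orthogonally, write $\mathcal W=\mathcal W'+\mathcal W''$ with orthogonal terms of multilinear rank at most $(K_1,\dots,K_N)$. By the definition of $f_{\sup}$,
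\[
|\ip{\tX}{\mathcal W}|\le\|\mathcal W'\|+\|\mathcal W''\|\le\sqrt2\,d_j .
\]

Lemma~\ref{lem:step} and the Cauchy--Schwarz inequality now give
\[
\|E_n(0)\|^2\le\Big(d_n+\sqrt2\sum_{j<n}d_j\Big)^2\le(2n-1)(f_N-f_0).
\]
Sum over $n$ and use $\sum_n(2n-1)=N^2$.
\end{proof}

\subsection{Rate of convergence to stationarity}
Call $\{U\}$ \emph{$\sigma$-regular} if $G_{(n)}G_{(n)}^\top\succeq\sigma^2\|\tX\|^2I$ for all $n$.

\begin{theorem}\label{thm:rate}
The following hold for every tensor, every start and every $\eps>0$.
\begin{enumerate}
\item[(a)] $T(\eps f_{\sup})\le8N^2\eps^{-2}(1-f_0/f_{\sup})$.
\item[(b)] $T(\eps f_{\sup})\le(48N)^{4D}\eps^{-1}$, where $D=\sum_nI_nK_n$.
\item[(c)] If all iterates are $\sigma$-regular for some $\sigma>0$, then $T(\eps f_{\sup})\le C\eps^{-1}\log^C(3+1/\eps)$, where $C$ depends only on $N$, $K_1,\dots,K_N$ and $\sigma$.
\item[(d)] $T(\eps\|\tX\|^2)\le\omega(\eps)\eps^{-2}$, where the function $\omega$ depends only on $N$ and $K_1,\dots,K_N$, and $\omega(\eps)\to0$ as $\eps\to0$.
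\end{enumerate}
\end{theorem}

\begin{proof}
Let $g_s$ be the largest gradient norm in sweep $s$, attained at time $t_s$, and let $F_s=f_{t_s}$. Since $t_s+N\le t_{s+2}$, Theorem~\ref{thm:gain} gives
\begin{equation}\label{eq:two}
g_s^2\le4N^2f_{\sup}(F_{s+2}-F_s).
\end{equation}
Thus $\sum_sg_s^2\le8N^2f_{\sup}(f_{\sup}-f_0)$, which proves (a).

The other parts rest on a counting argument. Let $\mathcal S$ be a set of sweeps with $g_s>\delta$, and suppose their values $F_s$ lie in $B$ intervals of total length $\ell$. By \eqref{eq:two}, two such values with indices of equal parity differ by more than $\delta^2/(4N^2f_{\sup})$. Therefore
\begin{equation}\label{eq:count}
|\mathcal S|\le2B+8N^2f_{\sup}\,\ell/\delta^2 .
\end{equation}
It remains to cover the values that $f$ takes where its gradient is small. The two covering lemmas are proved in Appendix~\ref{app:sard}.

(b) Scale so that $f_{\sup}=1$. The map $U\mapsto U(3I-U^\top U)/2$ fixes the Stiefel manifold, and its derivative there is the orthogonal projection onto the tangent space. Composing $f$ with this map in each mode gives a polynomial $p$ of degree at most $6N$ on $\R^D$, with $p=f$ and $\nabla p=\grad f$ at feasible points. These points lie in a ball of radius $\sqrt D$. By Lemma~\ref{lem:poly}, the values of $f$ on $\{\|\grad f\|\le\delta\}$ lie in $B=(48N)^{3D}$ intervals of length $\sqrt D\,\delta$.

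By \eqref{eq:trivial}, sweeps with $\delta/2<g_s\le\delta$ exist only if $\delta<2\sqrt N$. By \eqref{eq:count}, their number is then at most $36N^2\sqrt D\,B/\delta$. Sum over $\delta=2^j\eps$, $j\ge1$, and use $36N^2\sqrt D\le(48N)^D$.

(c) Scale so that $\|\tX\|=1$. Then $\sigma^2\le f_{\sup}\le1$. Using Lemma~\ref{lem:free} in place of Lemma~\ref{lem:poly}, the number of sweeps with $\delta/2<g_s\le\delta$ is $O(\delta^{-1}\log^C(3+1/\delta))$. Sum over $\delta=2^j\eps f_{\sup}$, $j\ge1$.

(d) Again let $\|\tX\|=1$. Put $r=\sum_nK_n$ and fix $\alpha>0$. We choose thresholds $1=\sigma_0>\sigma_1>\dots>\sigma_{r+1}>0$ successively, with $\sqrt r\,\sigma_{i+1}\le\sigma_i/2$ and one further requirement stated below.

Take any point with $\|\grad f\|\le\sigma_{r+1}$. The unfoldings of its core have at most $r$ singular values in total, so some interval $(\sigma_{i+1},\sigma_i]$ with $0\le i\le r$ contains none of them. In each mode keep only the singular directions with singular value above $\sigma_i$. This gives factors of ranks $K_n'\le K_n$, with projectors $P'^{(n)}$, whose approximation $\tZ'$ satisfies
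\[
\|\tZ\|^2-\|\tZ'\|^2=\|\tZ-\tZ'\|^2\le\sum_n\|\tZ\times_n(I-P'^{(n)})\|^2\le r\sigma_{i+1}^2 .
\]
If some $K'_n=0$, then $f\le r\sigma_{i+1}^2$. Otherwise the new point is $(\sigma_i/2)$-regular by Weyl's inequality. By the last expression in \eqref{eq:E}, each $E_n$ changes by at most $2\|\tZ-\tZ'\|$. So the gradient of the rank-$(K_n')$ problem at the new point has norm at most $\delta_i=5r\sigma_{i+1}$.

Apply Lemma~\ref{lem:free} to each of the finitely many tuples $(K'_n)$. The values of $f$ belonging to index $i$ then lie in $C_i\log^{C_i}(3+1/\delta_i)$ intervals of length $2\delta_i$, where $C_i$ depends on $\sigma_i$ but not on $\sigma_{i+1}$. We choose $\sigma_{i+1}$ so small that their total length is at most $\alpha/(r+1)$.

In all we have $B$ intervals of total length at most $\alpha$, and $B$ and $\sigma_{r+1}$ depend only on $N$, the ranks and $\alpha$. Use (a) for the sweeps with $g_s>\sigma_{r+1}$, and \eqref{eq:count} for the rest:
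\[
T(\eps)\le8N^2\sigma_{r+1}^{-2}+2B+8N^2\alpha\,\eps^{-2}.
\]
Since $\alpha$ is arbitrary, (d) follows.
\end{proof}

\noindent\textbf{Remark.}
The hypothesis of (c) can be checked at the start. Let $s_k^{(n)}$ be the singular values of $X_{(n)}$ in decreasing order. They dominate those of $G_{(n)}$, and $f_t\ge f_0$. So all iterates are $\sigma$-regular if $f_0\ge\sum_{k<K_n}(s_k^{(n)})^2+\sigma^2\|\tX\|^2$ for every $n$. At rank one this reads $f_0\ge\sigma^2\|\tX\|^2$.

\section{Matching Lower Bounds}\label{sec:lower}
When all $K_n=1$, we identify $\tX$ with a multilinear form $\phi$ evaluated at unit vectors. Then $f=\phi^2$ and $\grad f=2\phi\grad\phi$. If $\phi\ne0$, both HOQRI and HOOI replace a vector by the normalized partial gradient of $\phi$, up to sign. Signs affect neither $f$ nor $\|\grad f\|$, so we choose them freely.

\subsection{Dependence on the order and the accuracy}
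The idea is to let order $N$ modes drift slowly. Another order $N$ modes never move, but the gradient in each of them adds up all the drifts. This sum vanishes at the moment when those modes are updated.

\begin{theorem}\label{thm:sharp}
There is an absolute constant $c>0$ such that the following holds for all $N\ge2$ and $0<\eps\le c\sqrt N$. For target rank $(1,\dots,1)$, there are a tensor with all $I_n\le N\eps^{-2}$ and a start for which
\[
\|\grad f_t\|>\eps f_{\sup}\quad\text{at every iterate of the first }cN^2\eps^{-2}\text{ sweeps}.
\]
If larger tensors are allowed, the start can be taken to be the HOSVD whenever $N\ge3$. Both statements extend, with larger tensors and with $c$ depending on the ranks, to every target rank that is the multilinear rank of some tensor.
\end{theorem}

By \eqref{eq:trivial}, this covers the whole nontrivial range of $\eps$ up to a constant.

\begin{proof}
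\emph{Step 1: a slow power iteration.}
Let $M=\max\{1,\lfloor N/6\rfloor\}$, $m=\lfloor10^{-8}M\eps^{-2}\rfloor$ and $L=Mm$. For small $c$ we have $m\ge6$. Work in the $(m+1)$-dimensional space of symmetric tensors in $(\R^2)^{\otimes m}$. Let $R_\alpha$ be the plane rotation by $\alpha=m^{-1/2}$, and define
\[
\Lambda=\diag(1,e^{-1/L})^{\otimes m},\qquad J=\tfrac12(R_\alpha^{\otimes m}-R_{-\alpha}^{\otimes m}),\qquad c_k=(\cos\theta_k,\sin\theta_k)^{\otimes m},
\]
where $\theta_k=\arctan e^{-k/L}$. Then $e^{-1/M}I\preceq\Lambda\preceq I$, the map $J$ is a skew-symmetric contraction, and $\Lambda c_k$ is a positive multiple of $c_{k+1}$. In particular $\ip{c_k}{\Lambda c_{k+1}}\ge e^{-1/M}$.

Let $0\le k\le L-2$. Since $|d\theta_k/dk|=1/(2L\cosh(k/L))$, the angle $\psi=\theta_k-\theta_{k+2}$ lies in $[1/(2L),1/L]$, and so $\psi\le\alpha/2$. By the mean value theorem,
\[
\ip{c_k}{Jc_{k+2}}=\tfrac12\big(\cos^m(\alpha-\psi)-\cos^m(\alpha+\psi)\big)=\psi\,m\sin\xi\cos^{m-1}\xi
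\]
for some $\xi\in[\alpha/2,3\alpha/2]$. On $[0,3/4]$ we have $0.9x\le\sin x\le x$ and $\cos x\ge e^{-x^2}$. Hence $m\sin\xi\cos^{m-1}\xi\in[0.14\sqrt m,1.5\sqrt m]$, and $\ip{c_k}{c_{k+2}}=\cos^m\psi\in[0.84,1]$.

Consider $\zeta_k=\ip{c_k}{\Lambda c_{k+1}}+i\ip{c_k}{J\Lambda c_{k+1}}$. Its real part is at least $e^{-1/M}$, and the estimates above give $M\sqrt m\,\tan\arg\zeta_k\in[0.07,1.8]$. Therefore $0.05/\sqrt m\le M\arg\zeta_k\le3/4$, and
\begin{equation}\label{eq:zeta}
\im\zeta_k^M\ge\frac1{25e\sqrt m}.
\end{equation}

\emph{Step 2: the tensor.}
Suppose $N\ge6$. Take $3M$ modes in the order $a_1,\dots,a_M$, $z_1,\dots,z_M$, $b_1,\dots,b_M$, with $a_j,b_j$ in the space above and $z_j\in\mathbb C=\R^2$. Define the real multilinear forms
\[
W=\im\prod_{j}\big(\ip{a_j}{\Lambda b_j}+i\ip{a_j}{J\Lambda b_j}\big),\qquad
\phi_0=\re(z_1\cdots z_M)\prod_j\ip{a_j}{\Lambda b_j}+\im(z_1\cdots z_M)\,W .
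\]
The vectors $\Lambda b_j$ and $J\Lambda b_j$ are orthogonal and have norm at most one. So $|W|\le1$ and $|\phi_0|\le\sqrt2$ at unit vectors.

Start a sweep from $(a_j,z_j,b_j)=(c_k,1,c_{k+1})$ for all $j$. Since $\im(z_1\cdots z_M)=0$, each $a_j$ becomes $c_{k+2}$. Now $W=0$, because $J$ is skew-symmetric, so each $z_j$ stays at $1$. Then each $b_j$ becomes $c_{k+3}$. Starting with $k=0$, the state after $s$ sweeps is thus $(c_{2s},1,c_{2s+1})$, and $\phi_0\ge1/e$ at all times. In this state, each of the $M$ gradient blocks of $\phi_0$ belonging to the $z_j$ has norm $|W|=|\im\zeta_{2s}^M|$.

Let $\phi$ be the product of two copies of $\phi_0$ on consecutive groups of $3M$ modes, followed by $N-6M$ modes of dimension one. Then $f_{\sup}\le4$, and the copies evolve independently. At every iterate, at least one copy has made a whole number of its own sweeps. Put $S=\lfloor L/2\rfloor-1\ge L/4$. By \eqref{eq:zeta}, throughout the first $S$ sweeps,
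\[
\frac{\|\grad f_t\|}{f_{\sup}}\ge\frac14\cdot\frac2{e^2}\cdot\frac1e\cdot\frac{\sqrt M}{25e\sqrt m}\ge3\cdot10^{-4}\sqrt{M/m}\ge3\eps .
\]

For $N\le5$ we have $M=1$, and we take $\phi=\ip a{\Lambda b}$, followed by $N-2$ modes of dimension one. Starting from $(c_0,c_1)$, each iterate is a pair $\{c_k,c_{k+1}\}$. The gradient of $\phi$ in the mode holding $c_k$ has norm at least $e^{-1}(1-\cos^{2m}\psi)^{1/2}\ge e^{-1}(5m)^{-1/2}$. So the bound $3\eps$ holds again. In both cases $M\ge N/11$, whence $S\ge cN^2\eps^{-2}$.

\emph{Step 3: the HOSVD start.}
Let $N\ge3$, let $u_1,\dots,u_N$ be the start above, and take $\kappa>0$ and $0<\tau<\|\tX\|$. The matrix
\[
\|\tX\|^2(I+\kappa u_nu_n^\top)-X_{(n)}X_{(n)}^\top
\]
is positive semidefinite, so it is a finite sum $\sum_jw_{nj}w_{nj}^\top$ with $\|w_{nj}\|\le\tau$. For each pair $(n,j)$, adjoin a new orthonormal basis vector $e_{nj}$ to every mode. Add to $\tX$ the rank-one tensor with $w_{nj}$ in mode $n$ and $e_{nj}$ in all other modes.

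Each added term has at least two new factors, so it changes neither the trajectory nor the gradients along it. By Cauchy--Schwarz, $\sqrt{f_{\sup}}$ grows by at most $N\tau$. For small $\tau$ this is absorbed by the factor $3$ in Step 2. For the same reason of two new factors, distinct terms occupy disjoint columns of every unfolding. The new mode-$n$ Gram matrix is therefore the direct sum of $\|\tX\|^2(I+\kappa u_nu_n^\top)$ and a diagonal matrix with entries at most $\tau^2$. Its leading eigenvector is $u_n$.

\emph{Step 4: other ranks.}
Let $\mathcal C\in\R^{K_1\times\dots\times K_N}$ have norm one and full multilinear rank. Replace $\tX$ by its modewise Kronecker product with $\mathcal C$, and each $u_n$ by $u_n\otimes I_{K_n}$. The matrices $A^{(n)}$ and $\grad_nf$ become the old ones tensored with the invertible matrix $C_{(n)}C_{(n)}^\top$. So the subspaces follow the old trajectory, and the gradient norm shrinks by a factor of at most $\max_n\sqrt{K_n}$.

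At unit vectors $\sum_kx_{nk}\otimes e_k$, the new multilinear form has modulus at most
\[
\max|\phi|\sum_{k_1,\dots,k_N}|\mathcal C(k_1,\dots,k_N)|\prod_n\|x_{nk_n}\|\le\max|\phi|.
\]
This bounds every entry of every core, so $f_{\sup}$ grows by a factor of at most $\prod_nK_n$. The Gram matrices are also tensored with $C_{(n)}C_{(n)}^\top$, so for large $\kappa$ the HOSVD returns the range of $u_n\otimes I_{K_n}$. Rescaling $\eps$ completes the proof.
\end{proof}

\noindent\textbf{Remark.}
The factor $N^2$ is caused by the cyclic order, as in \cite{sy}. If each step picks its mode independently and uniformly, Lemma~\ref{lem:step} gives $\sum_t\mathbb E\|\grad f_t\|^2\le4Nf_{\sup}^2$. Accuracy $\eps f_{\sup}$ is then reached after at most $4N\eps^{-2}$ updates on average, which is the number of updates in $4\eps^{-2}$ sweeps.

\subsection{Random initialization and small tensors}
The next examples have a narrow ridge of exponential length. The ridge is built by repeated angle doubling, an idea taken from Nesterov's Chebyshev--Rosenbrock function \cite{jarre}.

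\begin{theorem}\label{thm:small}
Let the target rank be $(1,\dots,1)$ and let $d$ be a sufficiently large integer.
\begin{enumerate}
\item[(a)] Let $\eps=d^{-10}2^{-d-1}$. There is a three-way tensor, whose dimensions and ratio $\|\tX\|^2/f_{\sup}$ are at most $d^{O(1)}$, with the following property. From independent uniformly random unit vectors, with probability $1-O(1/d)$, we have $\|\grad f_t\|>\eps f_{\sup}$ throughout the first $\eps^{-2}/(4d^{17})$ sweeps.
\item[(b)] For every $0<\eps\le d^{-7}2^{-d-1}$, there are a four-way tensor with all $I_n=2d+1$ and a start such that $\|\grad f_t\|>\eps f_{\sup}$ throughout the first $2^{d-1}d^{-4}\eps^{-1}$ sweeps. All iterates are $1/(3d)$-regular.
\end{enumerate}
\end{theorem}

\begin{proof}
Regard $V=\R\times\mathbb C^d$ as a real Euclidean space, and put
\[
\gamma(\theta)=(d+1)^{-1/2}\big(1,e^{i\theta},e^{2i\theta},e^{4i\theta},\dots,e^{2^{d-1}i\theta}\big),\qquad \gamma_0=\gamma(\pi/2),\qquad u_0=\gamma_0\otimes\gamma_0 .
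\]
Let $\Pi$ be the orthogonal projector of $V\otimes V$ onto the span of all $\gamma(\theta)\otimes\gamma(\theta)$. Let $H$ be the symmetric map $H(x,z_1,\dots,z_d)=(\re z_1,x,0,\dots,0)$, and set $B=\Pi+\eta H\otimes I$. For $u\in V\otimes V$ and $v=(v',v'')$, $w=(w',w'')$ in $V\oplus\R^k$, define
\begin{equation}\label{eq:ridge}
\phi(u,v,w)=\ip u{B(v'\otimes w')}+\mu\ip u{u_0}\ip{v''}{w''}.
\end{equation}
We identify $V$ with $V\oplus0$. Note that $\phi(u_0,\gamma_0,\gamma_0)=1$. Lemma~\ref{lem:ridge} in Appendix~\ref{app:ridge} shows that a run which comes close to this point is slow from then on.

For (b), take $k=0$ and $\eta=\beta^2=d2^{d+1}\eps$. Apply that lemma to the form $\phi(u_1\otimes u_2,v,w)$, started from $\gamma_0$ in all four modes. Regularity follows from $f_0=1$ and $\|\tX\|\le(1+\eta)(2d+1)$.

For (a), the second term of \eqref{eq:ridge} steers a random start to the ridge. Take
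\[
\eta=d^{-9},\qquad\beta=d^{-3},\qquad h=d^{-12},\qquad\mu=h^2,\qquad k=h^{-6}.
\]
The size claims are immediate. Only directions matter, so we may start from standard Gaussian $v,w$ and rescale vectors at will. With probability $1-O(1/d)$,
\[
\|v'\|,\|w'\|\le d,\qquad|\ip{w'}{\gamma_0}|\ge\frac1d,\qquad\frac{h^{-3}}2\le\|v''\|,\|w''\|\le2h^{-3},\qquad|\ip{v''}{w''}|\ge\frac{h^{-3}}d,
\]
and the initial unit vector $u$ has inner product of modulus at least $d^{-2}$ with its normalized update. Assume these events.

Define the matrix $M(u)$ by $a^\top M(u)b=\ip u{B(a\otimes b)}$. Then $M(u)=\gamma_0\gamma_0^\top+O(\eta+\|u-u_0\|)$. Up to scaling, the updates are
\begin{align*}
u&\leftarrow B(v'\otimes w')+\mu\ip{v''}{w''}u_0,\\
v&\leftarrow\big(M(u)w',\ \mu\ip u{u_0}w''\big),\qquad
w\leftarrow\big(M(u)^\top v',\ \mu\ip u{u_0}v''\big).
\end{align*}
The first five updates give, in turn:
\begin{enumerate}
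\item $u=u_0+O(hd^3)=u_0+O(d^{-9})$, after division by $\mu\ip{v''}{w''}$;
\item $v'=\gamma_0+O(d^{-7})$ and $1/(3dh)\le\|v''\|\le3d/h$, after division by $\ip{w'}{\gamma_0}$;
\item $w'=\gamma_0+O(d^{-7})$ and $\|w''\|=O(dh)$;
\item $u=u_0+O(d^{-7})$;
\item $v=\gamma_0+O(d^{-7})$.
\end{enumerate}
Thus iterate $5$ is within $O(d^{-7})$ of $(u_0,\gamma_0,\gamma_0)$. Lemma~\ref{lem:ridge} applies from that time on, for $4^dd^3=\eps^{-2}/(4d^{17})$ sweeps.

It remains to treat $t<5$. Our events give $|\phi|\ge d^{-O(1)}$ at the normalized start, hence at all iterates. Up to sign, a step moves its vector by at most $\|\grad\phi\|/|\phi|$. Also $\grad\phi$ is $O(1)$-Lipschitz, since $|\phi|\le2$ at unit vectors. If $\|\grad f_t\|\le\eps f_{\sup}$ for some $t<5$, all remaining steps up to time $5$ would therefore have length at most $2^{-d}d^{O(1)}$. But the fifth update changes the normalized $\|v''\|$ from nearly $1$ to nearly $0$, a contradiction.
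\end{proof}

\noindent\textbf{Remark.}
Part (a) has no counterpart for matrices. After $s$ steps from a random start, the power method in dimension $I$ has expected relative error $O(s^{-1}\log I)$ \cite{kw}. By Theorem~\ref{thm:gain}, the smallest value of $\|\grad f_t\|^2/f_{\sup}^2$ over the next $s$ sweeps then has expectation $O(s^{-2}\log I)$. So $O(\eps^{-1}\sqrt{\log I})$ sweeps suffice with constant probability.

\section{Conclusions}
The worst-case complexity of HOQRI is $\Theta(N^2\eps^{-2})$ sweeps, and neither of its usual initializations improves the exponent of $\eps$. That exponent becomes $1$ for tensors of a fixed size and, up to logarithms, for tensors of any size with a well-conditioned core. We have not determined the best dependence on $N$ for a prescribed rank above one, the best power of the logarithm in Theorem~\ref{thm:rate}(c), or the exact decay of $\omega$ in Theorem~\ref{thm:rate}(d).

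\appendix
\section{Supporting results for Section~\ref{sec:upper}}\label{app:sard}
We use two published facts. Let $\Sigma\subset\R^n$, $n\ge2$, be a regular level set of a polynomial of degree at most $e$, where $e\ge2$, and suppose that $\Sigma$ lies in a ball of radius $\varrho$.
\begin{itemize}
\item $\Sigma$ has at most $e(2e-1)^{n-1}$ connected components \cite{milnor}.
\item Each component has geodesic diameter at most $2\varrho\,\nu(n)\,e(4e-5)^{n-2}$, where $\nu(n)=2\sqrt\pi\,\Gamma(\frac{n+1}2)/\Gamma(\frac n2)\le2n$ \cite{dk}.
\end{itemize}
They imply the following form of Yomdin's quantitative Sard theorem \cite{yomdin}.

\begin{lemma}\label{lem:poly}
Let $p$ be a polynomial of degree at most $q$ on $\R^k$, where $q\ge1$. The values of $p$ on $\{x:\|x\|\le R,\ \|\nabla p(x)\|\le\delta\}$ lie in $(8q)^{3k}$ intervals of length $R\delta$.
\end{lemma}
\begin{proof}
The case $k=0$ is trivial. Otherwise, let $\Sigma\subset\R^{k+1}$ be the level set of
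\[
(\|x\|^2+y^2)/R^2+\|\nabla p(x)\|^2/\delta^2
\]
at a regular value in $[2,4]$. Every point in question lifts to $\Sigma$. The set $\Sigma$ lies in the ball of radius $2R$, and $\|\nabla p\|\le2\delta$ on it. It has at most $2q(4q)^k$ components, and on each of them $p$ varies by at most $4(k+1)(8q)^kR\delta$. Finally, $8q(k+1)(4q)^k(8q)^k\le(8q)^{3k}$.
\end{proof}

The next lemma removes the dependence on the dimension by a Lyapunov--Schmidt reduction. For other Sard-type theorems based on finite-dimensional approximation, see \cite{lrt}.

\begin{lemma}\label{lem:free}
Let $\|\tX\|=1$ and $\sigma,\delta>0$. Let $\Omega$ be the set of $\sigma$-regular points with $\|\grad f\|\le\delta$. Then $f(\Omega)$ lies in $C\log^C(3+1/\delta)$ intervals of length $\delta$, where $C$ depends only on $N$, the ranks and $\sigma$.
\end{lemma}
\begin{proof}
All constants below depend only on $N$, the ranks and $\sigma$. As $0\le f\le1$, we may assume that $\delta$ is below a small constant. Let $S_n(\tau)$ be the span of the left singular vectors of $X_{(n)}$ with singular value above $\tau$. Its dimension is at most $\tau^{-2}$.

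\emph{Step 1: a chart.}
Fix $\{\bar U\}\in\Omega$, with core $\tG$. For $W=(W_1,\dots,W_N)$ with $\bar U^{(n)\top}W_n=0$, let $F(W)$ be the value of $f$ at the ranges of the matrices $\bar U^{(n)}+W_n$. Explicitly,
\[
F(W)=\big\langle\tG_W,\ \tG_W\times\{(I+W_n^\top W_n)^{-1}\}\big\rangle,\qquad\tG_W=\tX\times\{(\bar U+W)^\top\}.
\]
With the bilinear pairing, this formula is holomorphic and bounded by $2^N$ on the complex ball $\|W\|\le1/2$. By Cauchy's estimates, the first three derivatives of $F$ are $O(1)$ on $\|W\|\le1/4$. For real $W$ in this ball, $\|\nabla F(W)\|$ is at most a constant times $\|\grad f\|$ at the corresponding point, because the map $W_n\mapsto(\bar U^{(n)}+W_n)(I+W_n^\top W_n)^{-1/2}$ has bounded derivative.

\emph{Step 2: concavity outside boundedly many directions.}
Let $\mathcal T$ consist of the $W$ for which the columns of each $W_n$ are orthogonal to $S_n(\tau)$. Its orthogonal complement $\mathcal H$ in the chart has dimension at most $\tau^{-2}\sum_nK_n$. On the complexification of $\mathcal T$ we have $\|W_n^\top X_{(n)}\|\le\tau\|W_n\|$. So replacing $\tG_W$ by $\tG$ changes $F$ by $O(\tau)$ there, uniformly for $\|W\|\le1/2$. By Cauchy's estimate, for real $W\in\mathcal T$,
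\[
\nabla^2F(0)[W,W]=-2\sum_n\|W_nG_{(n)}\|^2+O(\tau)\|W\|^2\le-\sigma^2\|W\|^2,
\]
once $\tau$ is a small enough constant. Let $Q$ be the $\mathcal T$-block of $\nabla^2F(0)$. Its inverse has operator norm at most $\sigma^{-2}$.

\emph{Step 3: reduction to a polynomial.}
For $h\in\mathcal H$ and $y\in\mathcal T$, both possibly complex, put $\Phi_h(y)=y-Q^{-1}\nabla_{\mathcal T}F(h+y)$. There is a constant $\rho_1\le1/8$ such that $\Phi_h$ is $\frac12$-Lipschitz in $y$ for $\|h\|,\|y\|\le\rho_1$. Since $\|\Phi_h(0)\|=O(\delta+\|h\|)$, there is a constant $\rho\le\rho_1/4$ such that $\|\Phi_h(0)\|\le\rho_1/2$ for $\|h\|\le4\rho$. The contraction principle gives a holomorphic fixed point $y(h)$, which is real for real $h$. The function $\psi(h)=F(h+y(h))$ is holomorphic and bounded by $2^N$ on $\|h\|<4\rho$, and $\nabla\psi(h)=\nabla_{\mathcal H}F(h+y(h))$.

Suppose $W=h+y$ represents a point of $\Omega$ and $\|W\|\le\rho$. Then $\|y-y(h)\|\le2\|y-\Phi_h(y)\|=O(\delta)$. Hence $F(W)=\psi(h)+O(\delta)$ and $\|\nabla\psi(h)\|=O(\delta)$.

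Let $p$ be the Taylor polynomial of $\psi$ at $0$ of degree $q=\lceil\log_2(3+1/\delta)\rceil$. Then $|\psi-p|\le2^{N-q}$ on the complex ball of radius $2\rho$, and so $\|\nabla\psi-\nabla p\|=O(\delta)$ on the ball of radius $\rho$. By Lemma~\ref{lem:poly}, all these values $F(W)$ lie in $(8q)^{3\dim\mathcal H}$ intervals of length $O(\delta)$.

\emph{Step 4: boundedly many charts suffice.}
Let $\Pi_n$ project onto the orthogonal complement of $S_n(\tau')$. For $\{U\}\in\Omega$ we have $\|\Pi_nA^{(n)}\|\le\tau'$, so \eqref{eq:grad} gives $\|\Pi_nU^{(n)}\|\le(\tau'+\delta)/\sigma^2$. For small $\tau'$ and $\delta$, the set $\Omega$ therefore lies within $\rho/10$ of a ball of bounded radius in a subspace of bounded dimension. A maximal $(\rho/2)$-separated subset of $\Omega$ thus has $O(1)$ elements. Every $\{U\}\in\Omega$ is within $\rho/2$ of one of them, say $\{\bar U\}$. In that chart it is represented by $W_n=(I-\bar P^{(n)})U^{(n)}(\bar U^{(n)\top}U^{(n)})^{-1}$, and $\|W\|\le\rho$.
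\end{proof}

\section{Supporting result for Section~\ref{sec:lower}}\label{app:ridge}
\begin{lemma}\label{lem:ridge}
Let $d$ exceed an absolute constant, $0<\eta\le\beta^2\le d^{-6}$ and $0\le\mu\le1/4$. Run HOQRI on the form \eqref{eq:ridge}, or on $\phi(u_1\otimes u_2,v,w)$. Suppose that at some iterate $|\phi|\ge1-\beta^2$ and $v$ is within $\beta$ of $\pm\gamma_0$. Then, from this iterate on and for $S=4^d/(d^3\beta^2)$ sweeps,
\[
\|\grad f_t\|>\frac{\eta}{d\,2^{d+1}}\,f_{\sup}.
\]
\end{lemma}
\begin{proof}
Implied constants are absolute. In the four-way case, $u$ stands for $u_1\otimes u_2$. By monotonicity, $|\phi|\ge1-\beta^2$ at all later iterates.

\emph{Step 1: the iterates stay near the ridge.}
Let $a=|\ip u{\Pi(v'\otimes w')}|$. Since $a\le\|v'\|\|w'\|\le1-\|v''\|\|w''\|$, we have $|\phi|\le a+\eta+\mu(1-a)$. Thus $f_{\sup}\le(1+\eta)^2$, and $a\ge1-3\beta^2$ at our iterates. It follows that $\|v''\|$, $\|w''\|$, $\|(I-\Pi)(v'\otimes w')\|$ and $\min_\pm\|u\pm v'\otimes w'\|$ are all $O(\beta)$. The range of $\Pi$ consists of symmetric tensors, so $\|v'\otimes w'-w'\otimes v'\|=O(\beta)$. Hence $w'=\pm v'+O(\beta)$ and $\|(I-\Pi)(v'\otimes v')\|=O(\beta)$.

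Write $\pm\sqrt{d+1}\,v'=(x,z_1,\dots,z_d)$ with $x\ge0$. The quantities $|z_j|^2-x^2$ and $xz_{j+1}-z_j^2$ are linear functions of $v'\otimes v'$, of norm $O(d)$, that vanish on the range of $\Pi$. So they are $O(d\beta)$. As $\|v'\|=1+O(\beta^2)$, the numbers $x$ and $|z_j|$ equal $1+O(d\beta)$, and the angle between $z_{j+1}$ and $z_j^2$ is $O(d\beta)$.

Put $\zeta_d=z_d/|z_d|$. Going backwards, let $\zeta_j$ be the square root of $\zeta_{j+1}$ nearer to $z_j$. Then
\[
\angle(\zeta_j,z_j)=\tfrac12\angle(\zeta_{j+1},z_j^2)\le\tfrac12\angle(\zeta_{j+1},z_{j+1})+O(d\beta),
\]
so all these angles are $O(d\beta)$. With $\zeta_1=e^{i\theta}$, we conclude that, up to the signs of the three vectors,
\begin{equation}\label{eq:tube}
(u,v,w)=\big(\gamma(\theta)\otimes\gamma(\theta),\gamma(\theta),\gamma(\theta)\big)+O(d^{-2}).
\end{equation}
Let $\theta_t$ be such an angle for iterate $t$.

\emph{Step 2: the angle moves slowly.}
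Suppose $\min_\pm\|\gamma(\theta)\pm\gamma(\theta')\|\le2/d$. The first coordinate forces the minus sign. The other coordinates show that $2^{j-1}(\theta-\theta')$ is within $1$ of $2\pi\mathbb Z$ for $j=1,\dots,d$. Induction on $j$ gives $|\theta-\theta'|\le2^{1-d}$ modulo $2\pi$.

Choose signs so that $\phi>0$ along the run. An update of $v$ satisfies $\ip{v_t}{v_{t+1}}=\phi_t/\phi_{t+1}$, and therefore
\[
\sum_t\|v_{t+1}-v_t\|^2\le\frac{2(\beta^2+\eta)}{1-\beta^2}\le5\beta^2 .
\]
By Cauchy--Schwarz, the path of $v$ over $S$ sweeps has length $O(\beta\sqrt S)=O(2^dd^{-3/2})$. Each step has length at most $3\beta$, so the path can be cut at iterates into $O(2^dd^{-1/2})$ pieces of length at most $1/d$. By \eqref{eq:tube} and the previous paragraph, $\theta_t$ starts within $2^{1-d}$ of $\pi/2$ and changes by at most $2^{1-d}$ within each piece. Hence, modulo $2\pi$, we have $|\theta_t-\pi/2|=O(d^{-1/2})\le\pi/4$ throughout.

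\emph{Step 3: the gradient is not small.}
Let $b$ be the second term of \eqref{eq:ridge}, so that $|b|\le\mu\|v''\|\|w''\|$. Pair $\grad\phi$ with the vector whose $v$- and $w$-blocks are $(0,v'')$ and $(0,w'')$ and whose other blocks vanish. This gives
\[
\sqrt2\,\|\grad\phi\|\ge\big|2b-\phi\,(\|v''\|^2+\|w''\|^2)\big|\ge\|v''\|\|w''\|.
\]

Let $R_\tau$ be the orthogonal map of $V$ that fixes $x$ and multiplies $z_j$ by $e^{2^{j-1}i\tau}$. Apply $R_\tau$ to $v'$ and $w'$, and $R_\tau\otimes R_\tau$ to $u$. In the four-way case, this means applying $R_\tau$ to $u_1$ and $u_2$. The resulting feasible curve has speed at most $2^{d+1}$. We differentiate the three parts of $\phi$ along it at $\tau=0$.
\begin{itemize}
\item The $\Pi$-part is constant, because $R_\tau\gamma(\theta)=\gamma(\theta+\tau)$ implies that $\Pi$ commutes with $R_\tau\otimes R_\tau$.
\item The derivative of $R_\tau^\top HR_\tau$ is the symmetric map with quadratic form $-2x\im z_1$, and has operator norm one. By \eqref{eq:tube} and Step 2, the derivative of the $\eta$-part has modulus $\eta\big(2\sin\theta_t/(d+1)+O(d^{-2})\big)\ge\eta/d$.
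\item The derivative of $b$ has modulus at most $\mu2^d\|v''\|\|w''\|\le2^d\|\grad\phi\|$.
\end{itemize}
Therefore $\eta/d\le3\cdot2^d\|\grad\phi\|$, and
\[
\|\grad f_t\|\ge\frac{2(1-\beta^2)\eta}{3d\,2^d}>\frac{(1+\eta)^2\eta}{d\,2^{d+1}}\ge\frac{\eta}{d\,2^{d+1}}f_{\sup}.\qedhere
\]
\end{proof}

\begin{thebibliography}{99}
\bibitem{cgt} C. Cartis, N. I. M. Gould and Ph. L. Toint. On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems. \emph{SIAM J. Optim.} 20, 2010.
\bibitem{dk} D. D'Acunto and K. Kurdyka. Bounds for gradient trajectories and geodesic diameter of real algebraic sets. \emph{Bull. London Math. Soc.} 38, 2006.
\bibitem{ddv} L. De Lathauwer, B. De Moor and J. Vandewalle. On the best rank-1 and rank-$(R_1,\dots,R_N)$ approximation of higher-order tensors. \emph{SIAM J. Matrix Anal. Appl.} 21, 2000.
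\bibitem{ehk} M. Espig, W. Hackbusch and A. Khachatryan. On the convergence of alternating least squares optimisation in tensor format representations. arXiv:1506.00062.
\bibitem{hl} S. Hu and G. Li. Convergence rate analysis for the higher order power method in best rank one approximations of tensors. \emph{Numer. Math.} 140, 2018.
\bibitem{jarre} F. Jarre. On Nesterov's smooth Chebyshev--Rosenbrock function. \emph{Optim. Methods Softw.} 28, 2013.
\bibitem{kdl} P. M. Kroonenberg and J. de Leeuw. Principal component analysis of three-mode data by means of alternating least squares algorithms. \emph{Psychometrika} 45, 1980.
\bibitem{kw} J. Kuczy\'nski and H. Wo\'zniakowski. Estimating the largest eigenvalue by the power and Lanczos algorithms with a random start. \emph{SIAM J. Matrix Anal. Appl.} 13, 1992.
\bibitem{lrt} A. Lerario, L. Rizzi and D. Tiberio. Sard properties for polynomial maps in infinite dimension. arXiv:2407.02296.
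\bibitem{lz} J. Li and S. Zhang. Polar decomposition based algorithms on the product of Stiefel manifolds with applications in tensor approximation. arXiv:1912.10390.
\bibitem{lwy} R.-C. Li, L. Wang and M. Yang. Convergence analysis of two alternating iterative schemes for Tucker decomposition. arXiv:2605.17793.
\bibitem{lbnl} Y. Li, L. Balzano, D. Needell and H. Lyu. Convergence and complexity of block majorization-minimization for constrained block-Riemannian optimization. arXiv:2312.10330.
\bibitem{milnor} J. Milnor. On the Betti numbers of real varieties. \emph{Proc. Amer. Math. Soc.} 15, 1964.
\bibitem{pv} L. Peng and R. Vidal. Block coordinate descent on smooth manifolds: convergence theory and twenty-one examples. arXiv:2305.14744.
\bibitem{sy} R. Sun and Y. Ye. Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version. \emph{Math. Program.} 185, 2021.
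\bibitem{hoqri} Y. Sun, A. Bhat, C. Wang and K. Huang. HOQRI: Higher-order QR iteration for low multilinear rank approximation of large and sparse tensors. arXiv:2510.16930.
\bibitem{usch} A. Uschmajew. A new convergence proof for the higher-order power method and generalizations. arXiv:1407.4586.
\bibitem{wz} Y. Wu and K. Zhou. Lower bounds for the convergence of tensor power iteration on random overcomplete models. arXiv:2211.03827.
\bibitem{xu} Y. Xu. On the convergence of higher-order orthogonal iteration. \emph{Linear Multilinear Algebra} 66, 2018.
\bibitem{yomdin} Y. Yomdin. The geometry of critical and near-critical values of differentiable mappings. \emph{Math. Ann.} 264, 1983.
\end{thebibliography}

\end{document}
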